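\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Gt}{\mathcal{G}}
\newcommand{\CP}{\mathsf{CP}}
\newcommand{\Kc}{\mathsf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
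\DeclareMathOperator{\tail}{tail}

\title{Sampling and Communication Bounds for the\\ Entire CP Tensor Decomposition Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized alternating least squares samples a tensor to solve one linear
subproblem at a time, and its guarantees do not extend to the final canonical
polyadic (CP) model. We determine how much of a tensor must be seen to solve the
whole nonconvex problem. Let $\X$ be an arbitrary real $d$-way tensor of known
norm, and let $D$ be the number of parameters in a rank-$r$ model. We show that
$\tilde O(D/\epsilon+d^2r^2/\epsilon^2)$ nonzeros, drawn in proportion to their
squares, determine a rank-$r$ model whose squared error is within
$\epsilon\|\X\|^2$ of the global infimum. Likewise, $\tilde O(D/\epsilon^2)$
nonzeros estimate the fit of all rank-$r$ models at once. For fixed $d$, small
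$\epsilon$, and tensors that are not too small, both counts are optimal up to
logarithms, even among adaptive algorithms. Recovery from nonzeros alone is not
computationally efficient. However, one round of $\tilde O(dr/\epsilon)$ fibers
per mode, together with a sample of nonzeros, reduces the problem to a
minimization in $\poly(d,r,1/\epsilon)$ variables, in time independent of the
number of nonzeros. When the nonzeros are partitioned among $p$ nodes and the
infimum is positive, one node can obtain a model with \emph{relative} error
$1+\epsilon$ using $\tilde O(D\min\{p,d/\epsilon\})$ words of communication, plus
a term per node that is polylogarithmic in the tensor size. If two modes are long
enough and $\min\{p,1/\epsilon\}$ exceeds a constant, then
$\Omega(D\min\{p,1/\epsilon\}/d)$ bits are necessary.
\end{abstract}

\section{Introduction}

The canonical polyadic (CP) decomposition approximates a tensor by a sum of $r$
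rank-one tensors; see \cite{KB09} for a survey. It is usually computed by
alternating least squares (ALS), each step of which visits every nonzero.
Larsen and Kolda \cite{LK22} showed that, for a $d$-way tensor, one step can be
solved to relative accuracy $\epsilon$ from $O(r^{d-1}/\epsilon)$ sampled fibers
when $\epsilon$ is small. Neither the dimensions nor the number of nonzeros
enters this count.

That theorem concerns one linear subproblem. It does not bound the number of
steps, the total amount of data read, or the quality of the final model. Larsen
and Kolda ask how many samples each mode needs. They also ask for a more reliable
convergence check, since their fit estimates used $2^{27}$ entries. Finally, they
propose gathering sampled fibers of a distributed tensor on one node. We study the
question behind all three: how much of a tensor must be seen, or moved, to solve
the \emph{entire} CP problem?

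\subsection{The global CP sampling problem}
\label{sec:problem}

Let $\X\in\R^{n_1\times\cdots\times n_d}$ with $d\ge2$, and let $\CP_r$ be the set
of models $\llbracket A_1,\dots,A_d\rrbracket=\sum_{j=1}^rA_1(:,j)\otimes\cdots\otimes A_d(:,j)$
with $A_k\in\R^{n_k\times r}$. Define
\[
 N=\prod_k n_k,\qquad D=r\sum_k n_k,\qquad
 F(\M)=\|\X-\M\|^2,\qquad F_*=\inf_{\M\in\CP_r}F(\M).
\]
Unmarked norms are Frobenius norms, and $X_{(k)}$ is the mode-$k$ unfolding, whose
columns are the mode-$k$ fibers. The fit of $\M$ is $1-\sqrt{F(\M)}/\|\X\|$.
Throughout, $0<\epsilon\le1/2$. The letters $c,C$ and the notation $O(\cdot)$
refer to absolute constants, and $\tilde O(\cdot)$ hides powers of
$\log(dr/\epsilon)$.

\begin{definition}[Sampled entry]
\label{def:sample}
Fix a known \emph{reference model} $\M_0\in\CP_r$. Let $\Er=\X-\M_0$, and assume
that $F_0=\|\Er\|^2>0$ is known. A \emph{sampled entry} is a pair $(i,x_i)$ whose
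multi-index $i$ has probability $e_i^2/F_0$. A \emph{sampled mode-$k$ fiber} is the
mode-$k$ fiber through a sampled entry. All draws are independent.
\end{definition}

The basic choice is $\M_0=0$. Then $F_0=\|\X\|^2$, only nonzeros are drawn, and the
distribution depends on neither $r$ nor any model. Our goal is a model in $\CP_r$
with
\begin{equation}\label{eq:goal}
 F(\M)\le F_*+\epsilon F_0 .
\end{equation}
This is a relative-error bound whenever $F_0=O(F_*)$. That holds for any
constant-factor reference model, and it holds for $\M_0=0$ if the best fit is
bounded away from one.

Linear least squares with $D$ unknowns suggests that $D/\epsilon$ entries should
suffice. There are three obstacles. First, a rank-one model can concentrate on a
single sampled entry, so one cannot simply decompose a sparsified tensor. Indeed,
suppose every entry of $\X$ is $N^{-1/2}$ and
$|\ip{\tilde\X-\X}{\W}|\le\|\W\|/2$ for all rank-one $\W$. The entries of
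$\tilde\X$ are then at most $3/2$ and sum to at least $\sqrt N/2$, so $\tilde\X$
has $\Omega(\sqrt N)$ nonzeros. Second, $\CP_r$ is not convex, and optimizing over
a nonconvex class from samples generally costs $1/\epsilon^2$ rather than
$1/\epsilon$ \cite{LBW98}. Third, $F_*$ need not be attained, and the factors of
good models can be unbounded \cite{dSL08}.

\subsection{Related work}

Bharadwaj et al.\ \cite{Bh23} sample from exact Khatri--Rao leverage scores, which
lowers the count of \cite{LK22} to nearly $r/\epsilon$ fibers per step. Fakih,
Grigori, and Pierce \cite{FGP26} choose fibers from the leverage scores of the
data tensor. These works also concern individual subproblems.

Global guarantees are available when the whole tensor may be read. Drineas and
Mahoney \cite{DM07} project a tensor onto the spans of sampled fibers, extending
the matrix method of \cite{FKV04}. Song, Woodruff, and Zhong \cite{SWZ19} obtain
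relative error $1+\epsilon$ for CP by reducing to a small polynomial optimization
problem. They also show that a few fibers per mode span a near-optimal model. This
is the closest work to ours; see also \cite{MWZ}. We follow the same outline of
finding subspaces and then solving a reduced problem, but we must build the reduced
problem from a sample.

Entrywise sparsification \cite{NDT15,BS15,XY21} keeps at least order $n^{d/2}$
entries of an $n\times\cdots\times n$ tensor, as the example above requires.
Sample sizes nearly linear in $n$ are known in statistical settings, such as
completion of bounded low-rank tensors \cite{GPY19}. Zhou and Zhu \cite{ZZ26}
estimate low-rank means of sparse random tensors. We assume no generative model,
incoherence, or bound on the factors.

For data spread over $p$ nodes, Boutsidis, Woodruff, and Zhong \cite{BWZ16}
obtain relative error for matrices with $O(pnr)+p\poly(r/\epsilon)$ words, and
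\cite{SWZ19} gives the same bound for three-way tensors. Those protocols allow an
entry to be a sum of contributions from many nodes. The factor $p$ is unavoidable
if every node must learn the answer. We store each nonzero on one node and deliver
the answer to one node, as proposed in \cite{LK22}. The communication cost of
individual sampled ALS steps is studied in \cite{Bh24}.

\subsection{Our contributions}

Our main observation is that the nonconvexity of CP is confined to subspaces whose
dimensions do not depend on the size of the tensor. Outside these subspaces the
error grows quadratically, so accuracy $\sqrt\epsilon$ is enough there. This leads
to the following results, each holding with probability $0.99$.

\begin{itemize}
\item One sample of $O(D\log d/\epsilon^2)$ entries estimates $F(\M)$ to within
$\epsilon(F_0+F(\M))$ for every $\M\in\CP_r$; see Theorem~\ref{thm:fit}.

\item $\tilde O(D/\epsilon+d^2r^2/\epsilon^2)$ sampled entries determine a model of
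rank at most $r$ satisfying \eqref{eq:goal}; see Theorem~\ref{thm:main}. The
leading term is $O(D\log d/\epsilon)$ at every order.

\item With $\tilde O(dr/\epsilon)$ fibers per mode in total, the same guarantee
needs work linear in the mode sizes and one minimization of size
$\poly(d,r,1/\epsilon)$; see Theorem~\ref{thm:fiber}.

\item On $p$ nodes, when $F_*>0$, relative error $1+\epsilon$ costs
$\tilde O(D\min\{p,d/\epsilon\})+p\poly(d,r,1/\epsilon,\log N)$ words; see
Theorem~\ref{thm:dist}. The leading term stops growing with $p$.

\item For small $\epsilon$ and tensors that are not too small, uniform fit
estimation needs $\Omega(D/\epsilon^2)$ entries, and \eqref{eq:goal} needs
$\Omega(D/\epsilon+r^2/\epsilon^2)$ entries. If also $p$ exceeds a constant,
distributed CP needs $\Omega(D\min\{p,1/\epsilon\}/d)$ bits. See
Theorems~\ref{thm:lower} and~\ref{thm:lowerdist}.
\end{itemize}

We do not claim that the final minimization takes polynomial time, since even best
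rank-one approximation is NP-hard \cite{HL13}. Our bounds concern the data that is
read or moved, and the work outside that one step.

\section{Background on uniform estimation and column sampling}

We collect two sampling tools. Both are known in similar forms, and we include
short proofs of the versions that we need.

\subsection{Uniform estimation by medians of means}

\begin{fact}\label{fact:vc}
\textup{(i)} If $g(\omega,\cdot)$ is a polynomial of degree at most $q$ on $\R^v$
for each $\omega$, then the sets $\{\omega:g(\omega,\theta)>0\}$ form a class of VC
dimension $O(v\log 2q)$ \cite{GJ95}.
\textup{(ii)} For a class of VC dimension $V$ and $K$ independent draws, with
probability $1-\delta$ every empirical frequency is within
$C\sqrt{(V+\log(1/\delta))/K}$ of its probability \cite[\S8.3]{Ve18}.
\textup{(iii)} Under any probability measure, a subfamily of such a class whose
pairwise symmetric differences have measure at least $u$ has at most
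$e(V+1)(2e/u)^V$ members \cite{Ha95}.
\end{fact}

The combination of medians of means with VC dimension in the next lemma follows
Depersin \cite{De24}.

\begin{lemma}\label{lem:mom}
Let $\omega$ be a random variable with finitely many values. Let
$h(\omega,\theta)$ be a polynomial of degree at most $q$ in $\theta\in\R^v$, with
mean $\mu(\theta)$ and variance at most $\sigma(\theta)^2$. Suppose
$s\ge K\ge C(v\log2q+\log(1/\delta))$. From $s$ independent copies of $\omega$,
form $K$ disjoint groups of size $b=\lfloor s/K\rfloor$, and let $\hat\mu(\theta)$
be a median of the group averages of $h$. With probability at least $1-\delta$,
\[
 |\hat\mu(\theta)-\mu(\theta)|\le3\sigma(\theta)\sqrt{K/s}
 \quad\text{for all }\theta\in\R^v .
\]
\end{lemma}

\begin{proof}
Let $\bar h(\theta)$ be the average over one group. Call the group bad for
$\theta$ if $|\bar h(\theta)-\mu(\theta)|>2\sigma(\theta)/\sqrt b$. By Chebyshev's
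inequality, this has probability at most $1/4$. Every such event has the form
$(\bar h(\theta)-a)^2-t^2>0$ for some $(\theta,a,t)\in\R^{v+2}$. By
Fact~\ref{fact:vc}(i) and (ii), with probability $1-\delta$, fewer than half of the
groups are bad for every $\theta$. The median is then within
$2\sigma(\theta)/\sqrt b$ of $\mu(\theta)$, and $b\ge s/(2K)$.
\end{proof}

A \emph{$v$-parameter family} of tensors is the image of $\R^v$ under a polynomial
map of degree at most $d$. For example, $\CP_r$ is a $D$-parameter family. Given a
sampled entry $i$ and a tensor $\W$, the standard length-squared estimator
$F_0w_i/e_i$ (see, e.g., \cite{Ta19}) has mean $\ip\Er\W$ and second moment at most
$F_0\|\W\|^2$. Let $g_K(\W)$ be its median of means over $K$ groups. For a fixed
$v$-parameter family and $s\ge K\ge C(v\log d+\log(1/\delta))$,
Lemma~\ref{lem:mom} gives, with probability $1-\delta$,
\begin{equation}\label{eq:ip}
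 |g_K(\W)-\ip\Er\W|\le3\sqrt{KF_0/s}\;\|\W\|
 \quad\text{for all $\W$ in the family.}
\end{equation}
The median removes the first obstacle in Section~\ref{sec:problem}. The third
disappears because \eqref{eq:ip} involves only the norm of $\W$, not the size of its
parameters.

\subsection{Ridge leverage scores}

For a matrix $B$ with columns $b_y$ and for $\lambda\ge0$, the ridge leverage scores
are $\tau_y=b_y^\top(BB^\top+\lambda I)^\dagger b_y$. The following lemma is a form
of the results in \cite{AM15,CMM17}.

\begin{lemma}\label{lem:ridge}
Draw $t\ge C\kappa\log(2\kappa/\delta)$ columns independently, with probabilities
$\pi_y\ge\tau_y/\kappa$, where $\kappa\ge1$. Let $P$ be the orthogonal projector
onto their span. Then $\|(I-P)B\|_2^2\le\lambda$ with probability at least
$1-\delta$.
\end{lemma}

\begin{proof}
Put $H=BB^\top+\lambda I$ and $z=(H^\dagger)^{1/2}b_y/\sqrt{\pi_y}$ for a random
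column $y$. Then $\|z\|^2\le\kappa$ and $\Ex zz^\top\preceq I$. Under these two
conditions, an average of $t$ copies of $zz^\top$ is within $1/2$ of its mean in
spectral norm, except with probability $(2t)^2e^{-t/(80\kappa)}\le\delta$
\cite[Lemma~1]{Ol10}. Let $\tilde B$ contain the drawn columns
$b_y/\sqrt{t\pi_y}$. We obtain $BB^\top-\tilde B\tilde B^\top\preceq H/2$, that is,
$BB^\top\preceq2\tilde B\tilde B^\top+\lambda I$. Multiply on both sides by $I-P$,
which annihilates $\tilde B$.
\end{proof}

\section{Tools for confining the nonconvexity}

This section addresses the remaining obstacle. Section~\ref{sec:sc} states a
structural condition on subspaces and derives its deterministic consequences.
Section~\ref{sec:multi} turns subspaces that satisfy the condition into a small
sampled problem.

\subsection{A structural condition}
\label{sec:sc}

A \emph{Tucker projector} is a map $\Pj\M=\M\times_1P_1\cdots\times_dP_d$, where
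each $P_k$ is an orthogonal projector. It is itself an orthogonal projector, and it
maps $\CP_r$ into $\CP_r$.

\begin{definition}
A Tucker projector is \emph{$\gamma$-accurate} for a tensor $\Y$ if
\[
 |\ip{\Y}{\M-\Pj\M}|\le\gamma\,\|\M-\Pj\M\|\quad\text{for all }\M\in\CP_r .
\]
\end{definition}

This condition does not require $\Pj\Y$ to be close to $\Y$.

\begin{lemma}\label{lem:growth}
If $\Pj$ is $\gamma$-accurate for $\X$, then every $\M\in\CP_r$ satisfies
\[
 F(\Pj\M)\le F(\M)+\gamma^2
 \qquad\text{and}\qquad
 \|\M-\Pj\M\|\le2\gamma+\sqrt{F(\M)-F_*}.
\]
\end{lemma}

\begin{proof}
Let $t=\|\M-\Pj\M\|$. Since $\|\M\|^2=\|\Pj\M\|^2+t^2$,
\[
 F(\M)-F(\Pj\M)=t^2-2\ip\X{\M-\Pj\M}\ge(t-\gamma)^2-\gamma^2 .
\]
This proves the first claim. For the second, use $F(\Pj\M)\ge F_*$ and solve
for~$t$.
\end{proof}

\begin{lemma}\label{lem:tucker}
If $\|(I-P_k)Y_{(k)}\|_2\le\sigma$ for every $k$, then $\Pj$ is
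$\sigma\sqrt{dr}$-accurate for $\Y$.
\end{lemma}

\begin{proof}
We have $\M-\Pj\M=\sum_k\W_k$, where
$\W_k=\M\times_1P_1\cdots\times_{k-1}P_{k-1}\times_k(I-P_k)$. These terms are
pairwise orthogonal. The mode-$k$ unfolding of $\W_k$ has rank at most $r$, and its
range lies in that of $I-P_k$. Hence $|\ip\Y{\W_k}|\le\sigma\sqrt r\,\|\W_k\|$.
Summing and applying Cauchy--Schwarz proves the claim.
\end{proof}

\subsection{A multiscale sampled objective}
\label{sec:multi}

Lemma~\ref{lem:growth} lets us search inside the range of one accurate projector.
Applying \eqref{eq:ip} directly there would cost $1/\epsilon^3$ entries, because the
subspaces have dimension proportional to $1/\epsilon$. We save a factor $1/\epsilon$
by using a sequence of projectors. A good model has only a small component at the
fine scales, where the parameters are most numerous. Summing robust estimates along
a chain is an idea that also appears in \cite{BaMe25}; here the chain comes from the
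data tensor.

Set $J=\lceil\log_4(8/\epsilon)\rceil$ and $\gamma_j=2^{-j}\sqrt{F_0}$. A
\emph{chain of width $w\ge1$} is a sequence of Tucker projectors
$\Pj^{(1)},\dots,\Pj^{(J)}$ such that
\begin{equation}\label{eq:SC}\tag{SC}
 \Pj^{(j)}\text{ is $\gamma_j$-accurate for }\X
 \quad\text{and}\quad
 \operatorname{rank}P^{(j)}_k\le w4^j\quad\text{for all }j,k .
\end{equation}
Let $\Kc=\Pj^{(J)}\CP_r$. For $\M\in\Kc$, define $\W_1=\Pj^{(1)}\M-\M_0$ and
$\W_j=\Pj^{(j)}\M-\Pj^{(j-1)}\M$ for $2\le j\le J$, so that
$\sum_j\W_j=\M-\M_0$. Let $A=\lceil Cdrw\log d\rceil$. Using the same $s$ sampled
entries at every level, put
\begin{equation}\label{eq:Ftilde}
 \tilde F(\M)=F_0+\|\M-\M_0\|^2-2\sum_{j=1}^Jg_{A4^j}(\W_j).
\end{equation}

\begin{proposition}\label{prop:multi}
Fix a chain of width $w$, and independently draw
$s=\lceil A(1200J/\epsilon)^2\rceil$ entries. With probability at least $0.996$, we
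have $|\inf_\Kc\tilde F-F_*|\le\epsilon F_0/4$, and every $\M\in\Kc$ with
$\tilde F(\M)\le\inf_\Kc\tilde F+\epsilon F_0/8$ satisfies \eqref{eq:goal}.
\end{proposition}

\begin{proof}
Express the factor matrices of $\Pj^{(j)}\M$ and $\Pj^{(j-1)}\M$ in bases of the
corresponding subspaces. This places $\W_j$ in a fixed family with at most
$2drw4^j$ parameters. Apply \eqref{eq:ip} at level $j$ with
$\delta=0.004\cdot2^{-j}$, and assume that all $J$ bounds hold.

Let $\M\in\Kc$ and $\Delta=F(\M)-F_*$. Lemma~\ref{lem:growth} gives
$\|\M-\Pj^{(j)}\M\|\le2\gamma_j+\sqrt\Delta$. Since $F_*\le F_0$, we also have
$\|\M-\M_0\|\le\sqrt{F(\M)}+\sqrt{F_0}\le2\gamma_0+\sqrt\Delta$. Therefore
$\|\W_j\|\le6\gamma_j+2\sqrt\Delta$ for every $j$.

Replacing each estimate in \eqref{eq:Ftilde} by $\ip\Er{\W_j}$ gives exactly
$F(\M)$. Let $\alpha=\sqrt{A/s}\le\epsilon/(1200J)$, and note that
$2^J\le6/\sqrt\epsilon$. Then
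\begin{align}
 |\tilde F(\M)-F(\M)|
 &\le6\alpha\sqrt{F_0}\sum_{j=1}^J2^j\bigl(6\gamma_j+2\sqrt\Delta\bigr)
 \le36\alpha JF_0+24\alpha2^J\sqrt{F_0\Delta}\notag\\
 &\le0.03\,\epsilon F_0+0.12\sqrt{\epsilon F_0\Delta}
 \le\frac{\epsilon F_0}{16}+\frac\Delta2 .\label{eq:offset}
\end{align}
By Lemma~\ref{lem:growth}, the infimum of $\Delta$ over $\Kc$ is at most
$\gamma_J^2\le\epsilon F_0/8$. Thus \eqref{eq:offset} gives
\[
 F_*-\epsilon F_0/16\le\inf_\Kc\tilde F\le F_*+\epsilon F_0/4 .
\]
If $\M$ is within $\epsilon F_0/8$ of this infimum, then \eqref{eq:offset} gives
$\Delta/2\le(\frac14+\frac18+\frac1{16})\epsilon F_0$. Hence
$\Delta\le\epsilon F_0$.
\end{proof}

\section{Sampling for the entire CP problem}

We first estimate fits. We then meet \eqref{eq:SC} in two ways, from entries and
from fibers.

\subsection{Estimating every fit from one sample}

\begin{theorem}[Uniform Fit Estimation]\label{thm:fit}
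Let $K=\lceil CD\log d\rceil$, and draw $s=\lceil81K/\epsilon^2\rceil$ entries as in
Definition~\ref{def:sample}. Define
$\hat F(\M)=F_0+\|\M-\M_0\|^2-2g_K(\M-\M_0)$. With probability at least $0.99$,
\begin{equation}\label{eq:fit}
 |\hat F(\M)-F(\M)|\le\epsilon\bigl(F_0+F(\M)\bigr)\quad\text{for all }\M\in\CP_r .
\end{equation}
\end{theorem}

\begin{proof}
The tensors $\M-\M_0$ form a $D$-parameter family. By \eqref{eq:ip}, the error is at
most $6\sqrt{K/s}\,\sqrt{F_0}\,(\sqrt{F_0}+\sqrt{F(\M)})
\le9\sqrt{K/s}\,(F_0+F(\M))$.
\end{proof}

The term $\|\M-\M_0\|^2$ is computed from Gram matrices of the factors, so one
evaluation costs $O(sdr+Dr)$ operations. Because \eqref{eq:fit} covers all models,
the sample can be drawn once and reused in any stopping rule. This remains valid
when the iterates are chosen using that same sample.

\subsection{Sampling entries and main theorem}

\begin{theorem}[Global CP Approximation from Entries]\label{thm:main}
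There is a procedure that receives only $\M_0$, $F_0$, and
\[
 s=O\!\left(\Bigl(\frac D\epsilon+\frac{d^2r^2\log^2(1/\epsilon)}{\epsilon^2}\Bigr)\log d\right)
\]
sampled entries, and has the following property for every tensor $\X$. With
probability at least $0.99$, it returns a model $\M\in\CP_r$ with
$F(\M)\le F_*+\epsilon F_0$ and a number $f$ with $|f-F_*|\le\epsilon F_0$.
\end{theorem}

\begin{proof}
Let $K=\lceil CD\log d\rceil$, and first draw
$144K4^J=O(D\log d/\epsilon)$ entries. By \eqref{eq:ip}, with probability $0.996$
the tensor $\hat\Er=\Er$ satisfies
\[
 \|\hat\Er\|^2\le F_0\qquad\text{and}\qquad
 |g_K(\W)-\ip{\hat\Er}\W|\le\tfrac14\gamma_J\|\W\|\quad\text{for all }\W\in\CP_{2r}.
\]
These constraints involve only the sample. Choose any $\hat\Er$ that satisfies them,
and set $\Y=\M_0+\hat\Er$. Then
\begin{equation}\label{eq:surrogate}
 |\ip{\X-\Y}\W|\le\tfrac12\gamma_J\|\W\|\quad\text{for all }\W\in\CP_{2r}.
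\end{equation}

Let $\sigma_j=\gamma_j/(2\sqrt{dr})$. The matrix $\hat E_{(k)}$ has at most
$F_0/\sigma_j^2=4dr4^j$ singular values above $\sigma_j$. Let $P^{(j)}_k$ project
onto the span of the corresponding left singular vectors and the columns of the
$k$th factor matrix of $\M_0$. Then $\|(I-P^{(j)}_k)Y_{(k)}\|_2\le\sigma_j$, so
$\Pj^{(j)}$ is $(\gamma_j/2)$-accurate for $\Y$ by Lemma~\ref{lem:tucker}.

For $\M\in\CP_r$ we have $\M-\Pj^{(j)}\M\in\CP_{2r}$. Hence \eqref{eq:surrogate}
shows that $\Pj^{(j)}$ is $\gamma_j$-accurate for $\X$. We have obtained a chain of
width $5dr$. Apply Proposition~\ref{prop:multi} with a fresh sample, and return a
near-minimizer of $\tilde F$ together with $f=\inf_\Kc\tilde F$.
\end{proof}

The unfoldings of $\Y$ need not resemble those of $\X$; most columns of $X_{(k)}$
may contain no sampled entry at all. The proof uses only agreement on low-rank
tensors. We have no efficient way to find $\hat\Er$, and the barrier for tensor
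completion in \cite{BM16} suggests that none exists at this sample size.

\subsection{Sampling fibers and full algorithm}

Reading fibers avoids the search for $\hat\Er$. It costs a factor $\tilde O(d)$ in
the leading term of the number of entries read. Algorithm~\ref{alg:fiber} gives the
procedure.

\begin{algorithm}[ht]
\caption{CP from One Round of Sampled Fibers}\label{alg:fiber}
\begin{algorithmic}[1]
\State $t_j\gets\lceil Cdr4^j\log(dr/\epsilon)\rceil$ for $j=1,\dots,J$
\For{$k=1,\dots,d$}
\State Read $t_J$ sampled mode-$k$ fibers
\State $P_k^{(j)}\gets$ projector onto the span of the first $t_j$ fibers and factor $k$ of $\M_0$, for each $j$
\EndFor
\State Draw the entries required by Proposition~\ref{prop:multi}, and form $\tilde F$ as in \eqref{eq:Ftilde}
\State \Return $\M\in\Kc$ with $\tilde F(\M)\le\inf_\Kc\tilde F+\epsilon F_0/8$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global CP Approximation from Fibers]\label{thm:fiber}
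Algorithm~\ref{alg:fiber} satisfies \eqref{eq:goal} with probability at least
$0.99$. It reads $O((dr/\epsilon)\log(dr/\epsilon))$ sampled fibers per mode and
$\tilde O(d^2r^2/\epsilon^2)$ further sampled entries. Given these samples, it uses
$(\sum_kn_k)\poly(d,r,1/\epsilon)$ arithmetic operations and one approximate
minimization of $\tilde F$. That function has $\tilde O(d^2r^2/\epsilon)$ variables
and can be evaluated in $\poly(d,r,1/\epsilon)$ operations.
\end{theorem}

\begin{proof}
Fix $j$ and $k$, and let $\lambda=\gamma_j^2/(dr)$. A column $b_y$ of $B=E_{(k)}$
is drawn with probability $\pi_y=\|b_y\|^2/F_0$. Its ridge leverage score is at most
$\|b_y\|^2/\lambda=dr4^j\pi_y$. The range of $P^{(j)}_k$ contains every mode-$k$
fiber of $\M_0$, and hence also the first $t_j$ drawn columns of $E_{(k)}$.
Lemma~\ref{lem:ridge} with $\kappa=dr4^j$ and $\delta=0.004/(dJ)$ gives
\[
 \|(I-P^{(j)}_k)X_{(k)}\|_2^2=\|(I-P^{(j)}_k)E_{(k)}\|_2^2\le\lambda .
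\]
By a union bound and Lemma~\ref{lem:tucker}, we have a chain of width
$O(dr\log(dr/\epsilon))$. Proposition~\ref{prop:multi} gives the guarantee and the
number of entries.

For the cost, orthonormalize the $k$th factor of $\M_0$ followed by the fibers, in
order. This produces a basis $U_k$ in $O(n_kt_J^2)$ operations. Members of $\Kc$
have factors $U_kZ_k$, and $P^{(j)}_k$ acts by setting trailing rows of $Z_k$ to
zero. Evaluating \eqref{eq:Ftilde} therefore needs only the small matrices $Z_k$,
the coordinates of $\M_0$, and the rows of $U_k$ at the sampled indices.
\end{proof}

\section{Distributed tensors}
\label{sec:dist}

Suppose each nonzero of $\X$ is stored on exactly one of $p$ nodes. The partition is
arbitrary and need not be known. The nodes share random bits and exchange
point-to-point messages with a coordinator. A word holds one real number or one
index. No reference model is given.

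To obtain relative error, we must find the fibers that a good model does not
explain. Sending a model to every node would already cost $pD$ words. We instead
select the fibers and solve the reduced problem using short linear sketches. Only
then do we move anything of length $n_k$.

\begin{theorem}[Distributed CP Approximation]\label{thm:dist}
Assume $F_*>0$. There is a protocol with $O(\log N)$ rounds that achieves the
following with probability at least $0.99$.
\begin{enumerate}
\item[\textup{(a)}] After $p\poly(d,r,1/\epsilon,\log N)$ words, the coordinator
knows $F_*$ to within a factor $1\pm\epsilon$.
\item[\textup{(b)}] After a further
$O(D\min\{p,(d/\epsilon)\log(dr/\epsilon)\})$ words, it knows the factor matrices of
a model $\M\in\CP_r$ with $F(\M)\le(1+\epsilon)F_*$.
\end{enumerate}
\end{theorem}

The next three subsections give the proof. A \emph{sign sketch} with $m$ rows has
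independent uniform entries $\pm1/\sqrt m$. If
$m\ge C(\ell+\log(1/\delta))/\eta^2$, then with probability $1-\delta$ it preserves
all squared norms in a fixed $\ell$-dimensional subspace to within $1\pm\eta$
\cite[Theorem~4.6.1]{Ve18}. Each event below is given failure probability at most
$0.001/d$. We write $\tail(B)$ for the squared Frobenius error of the best rank-$r$
approximation of $B$.

\subsection{Selecting fibers without moving them}

Fix a mode $k$ and write $X=X_{(k)}$. Unfoldings of models have rank at most $r$, so
$\tail(X)\le F_*$. Set $u=\lceil16dr/\epsilon\rceil$ and $t=\lceil Cu\log u\rceil$.

For each set $L$ of at most $t$ column indices, let $P_L$ project onto the span of
the columns $X_L$. Fix a unit vector $q_L$ with
$\|(I-P_L)Xq_L\|=\|(I-P_L)X\|_2$. Take a sign sketch $S$ with $m=O(t\log N)$ rows,
and put $B=SX$. By a union bound, $S$ preserves squared norms to within $1\pm\frac12$
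on every subspace $\operatorname{span}(X_L,Xq_L)$. It does the same on every column
of the residual of a best rank-$r$ approximation of $X$. Consequently
$\tail(B)\le\frac32F_*$, and for all such $L$ at once,
\begin{equation}\label{eq:lift}
 \|(I-P_L)X\|_2^2=\min_z\|Xq_L-X_Lz\|^2\le2\min_z\|Bq_L-B_Lz\|^2
 \le2\|(I-B_LB_L^\dagger)B\|_2^2 .
\end{equation}
It therefore suffices to select columns for $B$. We do so by descending a tree of
Gram matrices, as in the sampler of \cite{Bh23}, but with sketched Gram matrices.

Pad $B$ with zero columns and place its columns at the leaves of a binary tree of
depth $h=\lceil\log_2N\rceil$. Let $B_v$ contain the columns below a vertex $v$, and
set $\eta=1/(8h)$. Choose sign sketches $\Phi_v$ with $O(h^2(m+h))$ rows, and let
$G_v=(B_v\Phi_v^\top)(B_v\Phi_v^\top)^\top$. A union bound over the tree gives
\[
 (1-\eta)B_vB_v^\top\preceq G_v\preceq(1+\eta)B_vB_v^\top\quad\text{for all }v .
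\]
The matrix $B_v\Phi_v^\top$ is linear in $\X$. The coordinator can thus obtain any
$G_v$ on request by adding one small matrix from each node.

Let $\lambda$ be $1/u$ times the sum of all but the $r$ largest eigenvalues of
$G_{\rm root}$. Then $\frac78\tail(B)\le u\lambda\le\frac98\tail(B)$. The ridge
leverage scores of $B$ satisfy $\sum_y\tau_y\le r+\tail(B)/\lambda\le3u$. If
$\lambda=0$, then $B$ has rank at most $r$ and the bound $3u$ still holds.

Put $H=G_{\rm root}+\lambda I$. Starting at the root, the coordinator repeatedly
moves to a child $v$ with probability proportional to $\tr(H^\dagger G_v)$. This
weight is within $1\pm\eta$ of the sum of $b_y^\top H^\dagger b_y$ over the leaves
below $v$. Also, $H$ is within $1\pm\eta$ of $BB^\top+\lambda I$ in the semidefinite
order. Leaf $y$ is therefore reached with probability
\[
 \pi_y\ge\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^{h+1}\frac{\tau_y}{3u}
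 \ge\bigl(1-2\eta(h+1)\bigr)\frac{\tau_y}{3u}\ge\frac{\tau_y}{6u}.
\]
Run $t$ descents in parallel. They are independent given the sketches. Let $L$ be
the set of leaves reached. Lemma~\ref{lem:ridge} and \eqref{eq:lift} give
$\|(I-P_L)X\|_2^2\le2\lambda\le4F_*/u$.

Do this for all modes in parallel, and let the columns of $V_k$ be the selected
mode-$k$ fibers of $\X$. Lemmas~\ref{lem:tucker} and~\ref{lem:growth} show that the
models $\M(Z)=\llbracket V_1Z_1,\dots,V_dZ_d\rrbracket$ satisfy
\begin{equation}\label{eq:restricted}
 \inf_ZF(\M(Z))\le F_*+4drF_*/u\le(1+\epsilon/4)F_* .
\end{equation}
So far the coordinator knows only the indices of the selected fibers.

\subsection{Building the reduced problem}

We use a tensor-train random projection \cite{RR20}. Let $\rho_0=\rho_d=1$, and let
$\rho_k=d$ for $0<k<d$. Let $\Gamma_k$ be independent sign sketches of size
$\rho_k\times\rho_{k-1}n_k$. Define a linear functional $\Tt(\W)$ as follows. For
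$k=1,\dots,d$, reshape the current array to have $\rho_{k-1}n_k$ rows, and multiply
it on the left by $\Gamma_k$. The final array is a scalar.

For a vector $z$ of independent signs and a matrix $Q\succeq0$, the variable
$z^\top Qz$ has mean $\tr Q$ and variance at most $2(\tr Q)^2$. Hence
$\Ex\|\Gamma_kW\|^2=\|W\|^2$ and $\Ex\|\Gamma_kW\|^4\le(1+2/\rho_k)\|W\|^4$ for every
matrix $W$. It follows that
\[
 \Ex\,\Tt(\W)^2=\|\W\|^2\qquad\text{and}\qquad\Ex\,\Tt(\W)^4\le3e^2\|\W\|^4 .
\]
The function $\Tt(\X-\M(Z))^2$ is a polynomial of degree at most $2d$ in at most
$drt$ variables. By Lemma~\ref{lem:mom}, a median of means over
$O(drt\log d/\epsilon^2)$ fresh copies of $\Tt$ gives a function $\bar F$ with
\begin{equation}\label{eq:Fbar}
 |\bar F(Z)-F(\M(Z))|\le\tfrac\epsilon8F(\M(Z))\quad\text{for all }Z .
\end{equation}

For $a\in\R^{n_k}$, define the $\rho_k\times\rho_{k-1}$ matrix
$\Gamma_k[a]=\Gamma_k(I_{\rho_{k-1}}\otimes a)$. Then
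$\Tt(a_1\otimes\cdots\otimes a_d)=\Gamma_d[a_d]\cdots\Gamma_1[a_1]$. Thus $\bar F$ is
determined by the numbers $\Tt(\X)$ and by the matrices $\Gamma_k[a]$ for the columns
$a$ of $V_k$. All of these are linear in $\X$, so each node sends its contribution
in $\poly(d,r,1/\epsilon)$ words. By \eqref{eq:restricted} and \eqref{eq:Fbar},
$\inf\bar F$ is within a factor $1\pm\epsilon$ of $F_*$. This proves part~(a).

\subsection{Gathering the factor matrices}

The coordinator chooses $Z$ with $\bar F(Z)\le(1+\epsilon/8)\inf\bar F$. Then
\[
 F(\M(Z))\le\frac{(1+\epsilon/8)^2(1+\epsilon/4)}{1-\epsilon/8}\,F_*\le(1+\epsilon)F_* .
\]
It obtains the factors $V_kZ_k$ in the cheaper of two ways. In the first, the nodes
send their nonzeros in the selected fibers. Each nonzero has one owner, so this takes
$O(t\sum_kn_k)=O(D(d/\epsilon)\log(dr/\epsilon))$ words in total. In the second, each
node receives $Z$ and returns its part of $V_k$ multiplied by $Z_k$, which takes $pD$
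words. The requests fit within the budget of part~(a). This completes the proof of
Theorem~\ref{thm:dist}.\qed

\medskip
With the first option, every transmitted word is an index, an entry of $\X$, or a
signed sum of entries up to a known scale. For count data, this version of the
protocol needs only short integers.

\section{Lower bounds}

The next two theorems are proved in Appendices~\ref{app:entries}
and~\ref{app:comm}. In both, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}[Entries]\label{thm:lower}
Suppose $\epsilon\le1/C_0$, $n_k\ge C_0r$ for all $k$, and
$N\ge C_0D\log d/\epsilon^2$. Take $\M_0=0$. Consider a randomized algorithm that
knows the magnitudes of all entries and adaptively reads at most $s$ entries.
\begin{enumerate}
\item[\textup{(a)}] If it achieves \eqref{eq:goal} with probability $0.99$ for every
$\X$, then $s\ge c(D/\epsilon+r^2/\epsilon^2)$.
\item[\textup{(b)}] If it returns a function satisfying \eqref{eq:fit} with
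probability $0.99$ for every $\X$, then $s\ge cD/\epsilon^2$.
\end{enumerate}
\end{theorem}

An algorithm that knows the magnitudes can simulate sampled entries and fibers.
Under these hypotheses, Theorem~\ref{thm:fit} and the leading term of
Theorem~\ref{thm:main} are therefore optimal at every order, up to a factor
$\log d$. For fixed $d$, the number of entries needed for \eqref{eq:goal} is
$D/\epsilon+r^2/\epsilon^2$ up to logarithms. Both Theorem~\ref{thm:main} and
Algorithm~\ref{alg:fiber} attain this number.

For communication we allow blackboard protocols. All messages are visible to
everyone, and the transcript so far determines who speaks next. This includes
protocols in which a coordinator polls the nodes.

\begin{theorem}[Communication]\label{thm:lowerdist}
Suppose $\min\{p,1/\epsilon\}\ge C_0$ and at least two modes have size at least
$r/\epsilon$. Consider a randomized protocol that, for every partitioned tensor,
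returns $\M\in\CP_r$ with $F(\M)\le F_*+\epsilon\|\X\|^2$ with probability $0.99$.
In the worst case it sends at least
\[
 c\,r\max_kn_k\cdot\min\{p,1/\epsilon\}\ \ge\ c\,(D/d)\min\{p,1/\epsilon\}
\]
bits. This holds even for tensors with entries in $\{0,\pm1\}$.
\end{theorem}

For fixed $d$, the leading term of Theorem~\ref{thm:dist} thus matches the lower
bound up to a logarithm and the word size.

\section{Conclusions}

For tensors with long modes, the entire CP problem can be sampled at essentially the
rate of a linear regression with the same number of unknowns. The extra term, of
order $r^2/\epsilon^2$ up to logarithms for fixed $d$, does not involve the size of
the tensor. One round of fibers suffices for a global guarantee, and one sample of
nonzeros suffices for all fit evaluations. In the distributed setting, the leading
communication term stops growing once there are about $d/\epsilon$ nodes.

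Several questions remain. We do not know the correct dependence of the second term on
$d$, or whether an efficient reduction can avoid the factor $d$ in the leading term.
Our constants and the polynomial overhead per node are large, and we have not tested
the methods numerically. A smooth replacement for \eqref{eq:Ftilde} that is suited to
alternating minimization would be a natural step toward an implementation.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:entries}

Each hard tensor is zero outside a known box containing $N'\ge N/4$ entries. Inside
the box, conditional on a hidden variable $\xi$, the entries are independent and
equal to $\pm1$. Thus the magnitudes reveal nothing, and $F_0=N'$. We may assume that
the output model vanishes outside the box, since zeroing the corresponding factor
rows cannot increase its error. Write $\No=\X-\Ex[\X\mid\xi]$. Information is
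measured in nats.

\subsection{Bounds on noise and information}

\begin{lemma}\label{lem:noise}
Under the hypotheses of Theorem~\ref{thm:lower}, with probability at least $0.999$,
\[
 |\ip\No\W|\le\epsilon\sqrt{N'}\,\|\W\|\quad\text{for all }\W\in\CP_{3r}.
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:vc}(i), the halfspaces $\{\Y:\ip\Y\W>0\}$ with $\W\in\CP_{3r}$ have
VC dimension at most $V=O(D\log d)$. Under Gaussian measure, the symmetric difference
of two such halfspaces has measure equal to the angle between their normals divided
by $\pi$. By Fact~\ref{fact:vc}(iii), the unit tensors in $\CP_{3r}$ therefore have
$u$-nets of size $(C/u)^V$ for $u\le1$; see also \cite{ZK}. The entries of $\No$ are
independent, centered, and bounded by $2$. Dudley's inequality \cite[\S8.1]{Ve18}
bounds the expected supremum of $|\ip\No\W|$ over these unit tensors by $C\sqrt V$.
Apply Markov's inequality and $N'\ge C_0D\log d/(4\epsilon^2)$.
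\end{proof}

\begin{lemma}\label{lem:info}
Suppose each entry in the box has conditional mean within $\theta$ of a fixed number
$\mu_i\in[-\frac12,\frac12]$. The output $O$ of an algorithm that reads at most $s$
entries satisfies $I(\xi;O)\le2\theta^2s$.
\end{lemma}

\begin{proof}
Compare the transcript with the one obtained from independent entries of means
$\mu_i$. Each newly read entry adds relative entropy at most its $\chi^2$ divergence,
which is at most $\theta^2/(1-\mu_i^2)\le2\theta^2$. Mutual information is at most the
average relative entropy to any fixed law. The chain rule and data processing finish
the proof.
\end{proof}

\subsection{The terms that grow with the dimensions}

Let $n_1$ be the smallest mode size. Round it down to a multiple of $r$ to define the
box, and split these indices into $r$ equal groups with indicator vectors
$\mathbf 1_a$. Let
\[
 \U=\sum_{a=1}^r\mathbf 1_a\otimes\xi_{a,2}\otimes\cdots\otimes\xi_{a,d},
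\]
where the $\xi_{a,k}\in\{\pm1\}^{n_k}$ are independent and uniform. There are
$v=r\sum_{k\ge2}n_k\ge D/2$ hidden signs. Set $\Ex[\X\mid\xi]=\theta\U$.

We claim that if an algorithm finds $\hat\U$ with $\|\hat\U-\U\|^2\le N'/40$ with
probability at least $1/2$, then
\begin{equation}\label{eq:fano}
 s\ge cD/\theta^2 .
\end{equation}
To see this, fix $\hat\U$ and a possible value $\U'$ within the stated distance of
it. If $\U$ is also within that distance, then $\ip\U{\U'}\ge0.95N'$. Now
\[
 \frac{\ip\U{\U'}}{N'}=\frac1r\sum_a\prod_{k\ge2}\beta_{a,k},
 \qquad\text{where }\beta_{a,k}=\frac{\ip{\xi_{a,k}}{\xi'_{a,k}}}{n_k}.
\]
So at least $r/2$ values of $a$ have $|\beta_{a,k}|\ge0.9$ for all $k\ge2$. The
$\beta_{a,k}$ are independent, and Hoeffding's inequality gives
$\Pr(|\beta_{a,k}|\ge0.9)\le2e^{-0.4n_k}\le e^{-0.3n_k}$. A fixed $\hat\U$ therefore
succeeds with probability at most $2^re^{-0.15v}\le e^{-0.1v}$. Fano's inequality
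gives $I(\xi;\hat\U)\ge0.05v-\log2\ge0.04v$, and Lemma~\ref{lem:info} yields
\eqref{eq:fano}.

For the first term in part~(a), take $\theta^2=240\epsilon$. Suppose $\M$ satisfies
\eqref{eq:goal}, and put $\W=\M-\theta\U$. Comparing $F(\M)$ with $F(\theta\U)$ and
using Lemma~\ref{lem:noise} gives
\[
 \|\W\|^2\le2\ip\No\W+\epsilon N'\le\tfrac12\|\W\|^2+3\epsilon N' .
\]
Thus $\|\M/\theta-\U\|^2\le N'/40$, and \eqref{eq:fano} gives $s\ge cD/\epsilon$.

For part~(b), take $\theta=560\epsilon$. Every possible value $\U'$ has
$F(\U')=2N'-2\ip\X{\U'}\le4N'$. By \eqref{eq:fit} and Lemma~\ref{lem:noise},
$\hat F(\U')$ is within $7\epsilon N'$ of $2N'-2\theta\ip\U{\U'}$. A minimizer
$\hat\U$ of $\hat F$ among these values therefore has
$\ip\U{\hat\U}\ge(1-7\epsilon/\theta)N'$. Hence $\|\hat\U-\U\|^2\le N'/40$, and
\eqref{eq:fano} gives $s\ge cD/\epsilon^2$.

\subsection{The term that does not grow with the dimensions}

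Let $H\in\R^{r\times r}$ satisfy $HH^\top=rI$ and have entries bounded by $\sqrt2$. A
scaled discrete cosine matrix has these properties. Let the hidden variable be a
uniform $\Sigma\in\{\pm1\}^{r\times r}$. Set $\theta=7040\epsilon\le0.1$ and
\[
 G=\begin{bmatrix}H&\theta\Sigma\\0&H\end{bmatrix}.
\]
Round $n_1$ and $n_2$ down to multiples of $2r$ to define the box, and split each of
these two modes into $2r$ equal groups. Let $\Gt=\Ex[\X\mid\Sigma]$ equal $G_{ab}/4$
on all entries whose first two indices lie in groups $a$ and $b$. Each entry of
$G/4$ is repeated $N'/(4r^2)$ times, and $\Gt\in\CP_{2r}$.

Let $\M'\in\CP_r$ be the tensor built in the same way from a best rank-$r$
approximation of $G/4$, and suppose $\M$ satisfies \eqref{eq:goal}. Then
$\|\Gt-\M'\|\le\sqrt{N'}$ and $\|\Gt-\M\|\le\|\No\|+\sqrt{F(\M)}\le4\sqrt{N'}$.
Expanding $F(\M)\le F(\M')+\epsilon N'$ and applying Lemma~\ref{lem:noise} gives
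\[
 \|\Gt-\M\|^2\le\|\Gt-\M'\|^2+11\epsilon N' .
\]
Average $4\M$ over each set of repeated entries. This averaging acts mode by mode, so
it gives a matrix $\bar M$ of rank at most $r$. By Jensen's inequality,
$\|G-\bar M\|^2\le\tail(G)+704\epsilon r^2$. Let $\Pi$ be a rank-$r$ orthogonal
projector whose range contains that of $\bar M$. Then $\|\Pi G\|^2$ is within
$704\epsilon r^2$ of its maximum over all rank-$r$ orthogonal projectors.

For every such projector, written in $r\times r$ blocks,
\[
 \|\Pi G\|^2=r^2+2\theta\ip{\Pi_{12}}{\Sigma H^\top}
 +\theta^2\ip{\Pi_{11}}{\Sigma\Sigma^\top},
\]
and the last term lies in $[0,\theta^2r^2]$. Let $Q$ be an orthogonal polar factor of
$\Sigma H^\top$. The projector
$\frac12\bigl[\begin{smallmatrix}I&Q\\Q^\top&I\end{smallmatrix}\bigr]$ shows that the
maximum is at least $r^2+\theta\sqrt r\,\|\Sigma\|_*$, where $\|\cdot\|_*$ is the
nuclear norm. Hence, with probability at least $0.989$, the matrix $T=2\Pi_{12}H$
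computed from the output satisfies
\[
 \ip T\Sigma\ge\sqrt r\,\|\Sigma\|_*-\theta r^2-704\epsilon r^2/\theta
 \ge\sqrt r\,\|\Sigma\|_*-0.2r^2 .
\]
We always have $\|\Pi_{12}\|_2\le1/2$, so $\|T\|\le r$ and $|\ip T\Sigma|\le r^2$.
Also $\sqrt r\,\|\Sigma\|_*\le r^2$. Since $\Ex\tr((\Sigma\Sigma^\top)^2)\le2r^3$,
H\"older's inequality gives
$r^2=\Ex\|\Sigma\|^2\le(\Ex\|\Sigma\|_*)^{2/3}(2r^3)^{1/3}$. Thus
$\Ex\|\Sigma\|_*\ge r^{3/2}/\sqrt2$, and
\[
 \Ex\ip T\Sigma\ge(1/\sqrt2-0.2-0.022)\,r^2\ge0.4r^2 .
\]
If $\Sigma'$ is an independent copy of $\Sigma$, then
$\log\Ex e^{0.4\ip T{\Sigma'}}\le0.08r^2$. The variational formula for relative
entropy gives $I(\Sigma;T)\ge0.4\,\Ex\ip T\Sigma-0.08r^2\ge0.08r^2$.
Lemma~\ref{lem:info} now yields $s\ge cr^2/\epsilon^2$.\qed

\section{Proof of Theorem~\ref{thm:lowerdist}}
\label{app:comm}

We reduce from distributed mean estimation and use the Fisher information method of
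Barnes, Han, and \"Ozg\"ur \cite{BHO20}.

\subsection{A good model estimates a mean}

Let $n_1\ge n_2$ be the two largest mode sizes. Put
$q=\min\{p,\lfloor1/\epsilon\rfloor\}$, $v=rn_1$, and $a^2=C_1/q$. Here $C_1$ is a
large constant, and $C_0$ is chosen afterward so that $a\le1/2$. For a parameter
$\Theta\in[-a,a]^{n_1\times r}$, give node $l\le q$ a matrix $W_l$ of independent
$\pm1$ entries with mean $\Theta$. Place $[W_1,\dots,W_q]$ in one matrix slice of
$\X$, and set all other entries to zero. This is possible because $rq\le n_2$.

Let $R=[W_1-\Theta,\dots,W_q-\Theta]$, so that $F_*\le\|R\|^2$. With probability
$0.999$ we have $\|R\|_2\le C\sqrt{n_1}$ \cite[Theorem~4.4.5]{Ve18}. Let $M$ be the
restriction of the output model to the occupied submatrix, and put
$Y=M-[\Theta,\dots,\Theta]$. The matrix $Y$ has rank at most $2r$. When the protocol
succeeds,
\[
 \|Y\|^2\le2\ip RY+\epsilon qv\le2\sqrt{2r}\,\|R\|_2\|Y\|+v ,
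\]
so $\|Y\|^2\le Cv$. Let $\hat\Theta$ be the average of the $q$ blocks of $M$, clipped
entrywise to $[-a,a]$. Then $\|\hat\Theta-\Theta\|^2\le Cv/q$ with probability at
least $0.989$. For $C_1$ large enough and every $\Theta$,
\begin{equation}\label{eq:mse}
 \Ex\|\hat\Theta-\Theta\|^2\le Cv/q+0.044\,a^2v\le0.05\,a^2v .
\end{equation}

\subsection{Information in the transcript}

Suppose the protocol sends at most $b$ bits. Fix $\Theta$ and the protocol's random
bits, and let $\psi$ be the transcript. The inputs that produce a given transcript
form a product set, so $W_1,\dots,W_q$ remain independent given $\psi$.

The score of $W_l$ is the matrix $S_l=(W_l-\Theta)/(1-\Theta^2)$, computed entrywise.
The score of $\psi$ is $\sum_l\Ex[S_l\mid\psi]$. For $l\ne l'$, conditional
independence gives
$\Ex\ip{\Ex[S_l\mid\psi]}{\Ex[S_{l'}\mid\psi]}=\Ex\ip{S_l}{S_{l'}}=0$. The trace of
the Fisher information of $\psi$ is therefore
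\begin{align*}
 \sum_l\Ex\bigl\|\Ex[S_l\mid\psi]\bigr\|^2
 &\le\frac{16}9\sum_l\Ex\bigl\|\Ex[W_l\mid\psi]-\Theta\bigr\|^2\\
 &\le\frac{32}9\sum_{l,i,j}I\bigl(W_l(i,j);\psi\bigr)
 \le\frac{32}9\,I(W_1,\dots,W_q;\psi)\le4b .
\end{align*}
The second inequality is Pinsker's, and the third uses independence of the entries.
The same bound holds after averaging over the random bits.

Give the entries of $\Theta$ independent priors with density
$a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$. Each prior has Fisher information $\pi^2/a^2$.
By the van Trees inequality \cite{GL95}, the Bayes squared error in each coordinate is
at least the reciprocal of the sum of its average Fisher information and $\pi^2/a^2$.
Summing over coordinates and using convexity of $1/x$ gives
\[
 \Ex\|\hat\Theta-\Theta\|^2\ge\frac{v^2}{4b+\pi^2v/a^2}.
\]
Together with \eqref{eq:mse}, this yields $4b\ge(20-\pi^2)v/a^2\ge10\,rn_1q/C_1$.\qed

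\end{document}
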